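# On the Complexity of KKT Points and Weaker Stationary Points for Quadratic Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to compute stationary points of a strongly convex quadratic function with rational coefficients subject to the vanishing constraints $x_i\ge0$, $x_iy_i\le0$ $(i=1,\dots,l)$. These programs satisfy MPVC-LICQ, and hence the Guignard constraint qualification, at every feasible point. A weakly stationary point can be found in polynomial time, finding a T-stationary point is CLS-complete, and finding an M-stationary point or a KKT point is PLS-complete. The PLS-hardness persists if the condition number of the Hessian is at most $l^\gamma$, for any fixed $\gamma>0$. Thus one call to a local solver for nonconvex quadratic programs yields a T-stationary point, whereas no polynomial-time method using such calls always yields an M-stationary point, unless PLS = CLS. The same results hold for the corresponding complementarity constraints.

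**Key Words:** Vanishing constraints, Complementarity constraints, Guignard constraint qualification, Stationarity concepts, PLS, CLS

## 1 Introduction

This paper deals with optimization problems of the form

$$\min\ f(z)\quad\text{s.t.}\quad H_i(z)\ge0,\quad G_i(z)H_i(z)\le0\quad\forall i=1,\dots,l. \tag{1}$$

Such a *Mathematical Program with Vanishing Constraints* (MPVC), possibly with further ordinary constraints, was proposed by Achtziger and Kanzow [1] as a model for topology optimization. Requiring also $G_i(z)\ge0$ gives a *Mathematical Program with Equilibrium Constraints* (MPEC).

Hoheisel and Kanzow [10, Theorem 4.3] proved that the Guignard constraint qualification holds whenever the active functions among the $G_i$ and $H_i$ have linearly independent gradients (MPVC-LICQ). Local minimizers are then Karush-Kuhn-Tucker (KKT) points. They expected MPVC-LICQ to be important for numerical methods, and they regarded MPVCs as somewhat simpler than MPECs.

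The methods developed since then show a persistent gap between the existence of KKT points and their computation. With first-order information, the basic regularization schemes guarantee only T-stationary limits, called C-stationary for MPECs [12, 20]. Refined schemes guarantee M-stationary limits, but Kanzow and Schwartz [15] showed for MPECs that they lose this advantage when the subproblems are solved inexactly. Other methods move between the branches of the feasible set, see [8, 13] for recent examples, and we know of no polynomial bound on their running time. Is this gap a defect of the methods or a property of the problem?

We answer the question on a very regular class of MPVCs, namely

$$\min\ q(z):=\tfrac12z^TQz+c^Tz\quad\text{s.t.}\quad x_i\ge0,\ \ x_iy_i\le0\quad\forall i=1,\dots,l, \tag{2}$$

where $z=(x,y)\in\mathbb R^l\times\mathbb R^l$, the data are rational, and $Q$ is symmetric positive definite. We also treat its MPEC counterpart

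$$\min\ q(z)\quad\text{s.t.}\quad x_i\ge0,\ \ y_i\ge0,\ \ x_iy_i=0\quad\forall i=1,\dots,l. \tag{3}$$

All gradients of the $G_i$ and $H_i$ are linearly independent here. A global minimizer exists, and the KKT points are exactly the local minimizers. For both programs we prove the following classification.

| Point to be computed | Complexity |
|---|---|
| weakly stationary | polynomial time |
| T-stationary (C-stationary) | CLS-complete |
| M-stationary | PLS-complete |
| KKT | PLS-complete |

PLS is the class of combinatorial local search problems [14]. Its subclass CLS captures gradient descent for smooth functions on polytopes [4] and is believed to be strictly smaller. So, among these concepts, the limit of smooth local optimization lies between T- and M-stationarity. Moreover, (2) is no simpler than (3).

The PLS-hardness does not come from ill-conditioning. It holds for $\operatorname{cond}(Q)\le l^\gamma$ with any fixed $\gamma>0$. Unless all problems in PLS are polynomially solvable, this excludes any method that reaches accuracy $\varepsilon$ in time polynomial in the input length, the condition number and $\log(1/\varepsilon)$.

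The closest earlier result is the theorem of Fearnley, Goldberg, Hollender and Savani [5] that computing KKT points of nonconvex quadratic programs is CLS-complete. We use this theorem, and also their idea of representing gates by squared residuals so that multipliers reproduce the chain rule. PLS-completeness is known for many discrete problems [18], for approximate equilibria of congestion games [21], and for second-order stationary points of smooth nonconvex functions [16]. Hardness results for *testing* stationarity, such as [24], concern a different task, which is trivial for (2). We are not aware of an earlier classification of the stationarity concepts for MPVCs or MPECs by search complexity.

Section 2 collects definitions and known facts, and Section 3 proves the upper bounds. In Section 4 we show how (2) and (3) simulate piecewise linear functions. This gives the lower bound for T-stationarity in Section 5 and the main result in Section 6. Section 7 lists what remains open.

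We write $\operatorname{cond}(Q)$ for the ratio of the extreme eigenvalues of $Q$, and $s^+:=\max\{s,0\}$. The notation $0\le r\perp s\ge0$ means $r,s\ge0$ and $rs=0$.

## 2 Preliminaries

For a point $z$, put $a:=\nabla_xq(z)$ and $b:=\nabla_yq(z)$. In the notation of [10], the multipliers of (2) are necessarily $\eta^H=a$ and $\eta^G=-b$. Let $I_{00}:=\{i\mid x_i=y_i=0\}$. The usual concepts [3, 11, 12, 19] then read as follows.

**Definition 2.1** *(a) A feasible point of (2) is* weakly stationary *if, for all $i$,*

$$a_ix_i=0,\qquad b_iy_i=0,\qquad b_i\le0,\qquad a_i\ge0\ \text{ if } y_i<0.$$

*It is* T-stationary, M-stationary, *or a* KKT point *if, in addition, every $i\in I_{00}$ satisfies $a_ib_i\ge0$, $a_ib_i=0$, or $a_i\ge0=b_i$, respectively.*

*(b) A feasible point of (3) is* weakly stationary *if $a_ix_i=b_iy_i=0$ for all $i$. It is* C-stationary *if also $a_ib_i\ge0$ on $I_{00}$,* M-stationary *if also each $i\in I_{00}$ satisfies $a_ib_i=0$ or $a_i,b_i>0$, and a* KKT point *if also $a_i,b_i\ge0$ on $I_{00}$.*

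To treat both programs together, we use the word T-stationary also for the C-stationary points of (3). Clearly KKT $\Rightarrow$ M $\Rightarrow$ T $\Rightarrow$ weak. None of these implications can be reversed.

**Example 2.2** Consider (2) with $l=1$ and $Q=I$. The origin is weakly but not T-stationary for $c=(1,-1)$. It is T- but not M-stationary for $c=(-1,-1)$. It is M-stationary but not a KKT point for $c=(-1,0)$.

A point is M-stationary for (2) if and only if each index $i$ satisfies one of the systems

$$\begin{array}{ll}
x_i\ge0,\ y_i\le0,\ a_i=b_i=0;\qquad & x_i\ge0,\ y_i=a_i=0,\ b_i\le0;\\
x_i=b_i=0,\ y_i\le0,\ a_i\ge0; & x_i=b_i=0,\ y_i\ge0.
\end{array}\tag{4}$$

For (3), the systems are

$$x_i\ge0,\ y_i=a_i=0;\qquad y_i\ge0,\ x_i=b_i=0;\qquad x_i=y_i=0,\ a_i,b_i\ge0. \tag{5}$$

In both cases, T-stationarity allows the additional system

$$x_i=y_i=0,\quad a_i,b_i\le0. \tag{6}$$

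We call $z$ *$\varepsilon$-M-stationary* or *$\varepsilon$-T-stationary* if each index satisfies one of the relevant systems up to an error $\varepsilon$ in every equation and inequality.

All algorithms work with rational numbers in binary encoding. A search problem *reduces* to another one if its instances can be translated, and all solutions translated back, in polynomial time. PLS consists of the total NP search problems that reduce to the following one.

> LOCALOPT: Given Boolean circuits $\Phi:\{0,1\}^n\to\{0,\dots,2^m-1\}$ and $\nu:\{0,1\}^n\to\{0,1\}^n$, find $\xi$ with $\Phi(\nu(\xi))\le\Phi(\xi)$.

The class CLS equals PPAD $\cap$ PLS [4], where PPAD is the class of Brouwer fixed point problems. It differs from PLS relative to an oracle [6]. We need three known results.

**Theorem 2.3** *(a) [17] Convex quadratic programs can be solved exactly in polynomial time.*

*(b) [5] The problem* BOXKKT *of finding a KKT point of a quadratic polynomial on $[0,1]^N$ is CLS-complete.*

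*(c) [2] A total NP search problem that can be solved in polynomial time with an oracle for a problem in PPAD belongs to PPAD.*

The next lemma is a standard rounding argument.

**Lemma 2.4** *There is a polynomial $p$ with the following property. For an instance of (2) or (3) of length $L$ and $\varepsilon\le2^{-p(L)}$, an $\varepsilon$-T-stationary ($\varepsilon$-M-stationary) point can be converted in polynomial time into a T-stationary (M-stationary) point. Likewise, for an instance $f$ of* BOXKKT *of length $L$, an exact solution can be computed from any $t\in[0,1]^N$ with $\partial_if(t)\le\varepsilon$ if $t_i>0$ and $\partial_if(t)\ge-\varepsilon$ if $t_i<1$.*

**Proof.** For each index, select a system that holds up to the error $\varepsilon$. Since the gradient is affine, we obtain a linear system $Cz\le d$ whose length is polynomial in $L$. The value of the linear program $\min\{s\ge0\mid Cz\le d+s\mathbf 1\}$ is at most $\varepsilon$ and has polynomially bounded length. For suitable $p$ it is therefore zero, and solving the linear program gives the desired point. The proof for BOXKKT is the same. □

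## 3 Upper Bounds

The first result uses the decomposition of the feasible set into convex branches.

**Proposition 3.1** *For both (2) and (3), a weakly stationary point can be computed in polynomial time, and finding a KKT point belongs to PLS.*

**Proof.** Consider (2). For $\sigma\in\{1,2\}^l$, let $z(\sigma)$ minimize $q$ subject to $x_i\ge0$, $y_i\le0$ if $\sigma_i=1$, and $x_i=0$ if $\sigma_i=2$. This point is computable in polynomial time and is characterized by feasibility together with

$$a_i\ge0,\ b_i\le0,\ a_ix_i=b_iy_i=0\quad(\sigma_i=1),\qquad b_i=0\quad(\sigma_i=2).$$

In particular, $z(1,\dots,1)$ is weakly stationary.

Suppose that $z(\sigma)$ violates the KKT conditions at the index $i$. Then either $\sigma_i=1$, $i\in I_{00}$ and $b_i<0$, or $\sigma_i=2$, $y_i\le0$ and $a_i<0$. In both cases, $z(\sigma)$ is feasible but not optimal for the branch obtained by changing $\sigma_i$. Hence every local minimizer of $\sigma\mapsto q(z(\sigma))$ with respect to single changes gives a KKT point. The values $q(z(\sigma))$ have polynomially bounded length, so they can be scaled and rounded to integers without changing their order. This is a reduction to LOCALOPT.

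For (3), use the branches $x_i\ge0=y_i$ and $x_i=0\le y_i$. Every $z(\sigma)$ is weakly stationary. The KKT conditions can fail only at an index in $I_{00}$, and changing the branch there again lowers the value. □

T-stationarity requires just one nonconvex quadratic program.

**Proposition 3.2** *Finding a T-stationary point of (2) or (3) reduces to* BOXKKT*, and hence belongs to CLS.*

**Proof.** Compute rational numbers $R>\|c\|_2/\lambda_{\min}(Q)$ and $R'\ge1$ such that $\|\nabla q(z)\|_\infty\le R'$ whenever $\|z\|_2\le R$. For (2) and a parameter $\rho>0$, take a KKT point of

$$\min\ q(x,s-r)+\rho\,x^Ts+\rho^{-1}\mathbf 1^Ts\quad\text{s.t.}\quad(x,s,r)\in[0,R]^{3l},$$

and put $y:=s-r$.

Every positive variable has a nonpositive partial derivative. The derivatives with respect to $s_i$ and $r_i$ add up to $\rho x_i+\rho^{-1}>0$, so $s_ir_i=0$. Multiplying each derivative by its variable and summing gives $z^T(Qz+c)\le0$. Thus $\|z\|_2<R$, no upper bound is active, and

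$$0\le x_i\perp a_i+\rho s_i\ge0,\qquad0\le s_i\perp b_i+\rho x_i+\rho^{-1}\ge0,\qquad0\le r_i\perp-b_i\ge0.$$

There are three cases.

- If $y_i<0$, or if $y_i=0<x_i$, then a system in (4) holds exactly.
- If $x_i=0\le y_i$, then $|b_i|\le\rho^{-1}$, so the last system in (4) holds up to $\rho^{-1}$.
- If $x_i,y_i>0$, then $a_i=-\rho y_i$ and $b_i=-\rho x_i-\rho^{-1}$, so (6) holds up to $R'/\rho$.

Choose $\rho:=2^{p(L)}R'$ and apply Lemma 2.4.

For (3), use $q(z)+\rho x^Ty$ on $[0,R]^{2l}$. The upper bounds are inactive as before. If $x_iy_i=0$, a system in (5) holds exactly. Otherwise (6) holds up to $R'/\rho$. □

## 4 Simulation of Piecewise Linear Functions

Both lower bounds rest on one construction. It applies to piecewise linear functions in Griewank's abs-normal form [7], whose relation to complementarity constraints is studied in [9].

A *network* $E$ in some of the variables $t_1,\dots,t_N$ is given by rational data and the equations

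$$v=At+Bo+v^0,\qquad o_j=|v_j|\ \ \forall j,\qquad E(t)=\alpha^Tt+\beta^To+E^0,$$

where $B$ is strictly lower triangular. We call the indices $j$ *gates* and write $v_j(t)$ for the resulting values. The *depth* $h_j$ of a gate is one plus the largest depth of a gate $k$ with $B_{jk}\ne0$, and it is one if there is no such gate.

The network has *type* $(\Lambda,h)$, with integers $\Lambda\ge2$ and $h\ge1$, if all depths are at most $h$ and each of the following is at most $\Lambda$: the number of its variables, the number of its gates, and the sum of the absolute values of all entries of $A,B,\alpha,\beta$.

**Definition 4.1** *Let $\delta>0$. Choose $\theta_j\in[-1,1]$ with $\theta_j=\operatorname{sign}v_j(t)$ whenever $|v_j(t)|>\delta$. Put $\Theta:=\operatorname{diag}(\theta)$ and define $g$ and $F$ by*

$$g=\beta+B^T\Theta g,\qquad F=\alpha+A^T\Theta g. \tag{7}$$

*Then $F$ is a* $\delta$-gradient *of $E$ at $t$. It is* pure *if $\theta_j\in\{-1,1\}$ whenever $g_j<0$.*

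Formula (7) is the chain rule with $\theta_j$ as the slope of the $j$-th absolute value. Purity forbids intermediate slopes at concave kinks. Since $(B^T\Theta)^h=0$, every $\theta$ with entries in $[-1,1]$ gives

$$\|g\|_1,\ \|F\|_1\le\Lambda+\dots+\Lambda^{h+1}\le\Gamma:=2\Lambda^{h+1}. \tag{8}$$

A *weighted system* is a finite family of networks $E_e$ with rational weights $w_e>0$ such that every variable belongs to some network. Let $d_i$ be the sum of the weights of the networks containing $t_i$.

**Definition 4.2** *A point $t\in[0,1]^N$ is a* (pure) $\delta$-critical point *of a weighted system if there are (pure) $\delta$-gradients $F^e$ of $E_e$ at $t$ such that $F:=\sum_ew_eF^e$ satisfies*

$$F_i\le\delta d_i\ \text{ if }t_i>0,\qquad F_i\ge-\delta d_i\ \text{ if }t_i<1.$$

The essential point in the next result is that the condition number does not depend on the weights.

**Theorem 4.3** *Let a weighted system of networks of type $(\Lambda,h)$ and a rational $\delta\in(0,1]$ be given. In time polynomial in $h$ and the length of these data, one can construct a strongly convex quadratic function $q$ such that the following holds for both (2) and (3):*

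*(a) Every T-stationary point yields, in polynomial time, a $\delta$-critical point.*

*(b) Every M-stationary point yields, in polynomial time, a pure $\delta$-critical point.*

*(c) $\operatorname{cond}(Q)\le(\Lambda^h/\delta)^C$ for an absolute constant $C$.*

**Proof.** *Step 1: Construction.* We first allow ordinary nonnegative variables $s$, with the stationarity condition $0\le s\perp\partial q/\partial s\ge0$. They are removed in Step 5. Put

$$K:=8\Gamma^2/\delta,\qquad\mu_j:=\delta\,(12\Lambda^3)^{-h_j}.$$

For each $i$, introduce nonnegative variables $t_i,t_i'$. For each gate $j$ of each network, introduce a constrained pair $(x_j,y_j)$ and a nonnegative variable $s_j$. Within a network, $o$ and $v$ now abbreviate the affine expressions $o:=x+y$ and $v:=At+Bo+v^0$. Define

$$\begin{aligned}q_e:={}&\alpha^Tt+\beta^To+\sum_j\Big[\tfrac K2(v_j+x_j-y_j)^2+\tfrac K2(y_j-s_j)^2+2\mu_jx_js_j\Big]\\&+\sum_i\Big[\tfrac K2(t_i+t_i'-1)^2+\tfrac\delta2t_i^2\Big],\end{aligned}$$

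where the sums run over the gates and the variables of $E_e$. Let $q:=\sum_ew_eq_e$.

*Step 2: A single gate.* Fix a T-stationary point and a network. Put $\pi:=K(v+x-y)$ and $g:=\beta+B^T\pi$. Dropping the index $j$, the derivatives of $q_e$ with respect to $x,y,s$ are

$$g+\pi+2\mu s,\qquad g-\pi+K(y-s),\qquad K(s-y)+2\mu x.$$

If $y>0$, then $x=0$, and stationarity in $s$ gives $s=y$. If $y\le0$, it gives $s=0$. We distinguish four cases.

1. $y>0$. The derivative in $y$ vanishes, so $\pi=g$.
2. $x>0$. Then $s=0$ and the derivative in $x$ vanishes, so $\pi=-g$.
3. $x=0>y$. This occurs only for (2). We have $g+\pi\ge0$ and $g-\pi=-Ky>0$. Hence $g>0$ and $|\pi|\le g$.
4. $x=y=0$. T-stationarity gives $(g+\pi)(g-\pi)\ge0$, so $|\pi|\le|g|$. M-stationarity gives $|\pi|=|g|$ or $g>0$.

Thus $\pi=\theta g$ for some $\theta\in[-1,1]$, where we take $\theta=1$ if $y>0$ and $\theta=-1$ if $x>0$. At an M-stationary point, $g<0$ implies $\theta=\pm1$. In particular, the vector $g$ satisfies (7), and so $|g_j|\le\Gamma$ by (8).

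If $y<0$, the derivative in $y$ vanishes and $Ky=\pi-g$. Hence $y\ge-2\Gamma/K$ in all cases. Moreover, $v=y-x+\pi/K$ and $o-|y-x|=2\min\{y,0\}$. It follows that

$$\big|o-|v|\big|\le5\Gamma/K,\qquad\theta=\operatorname{sign}v\ \text{ if }|v|>3\Gamma/K. \tag{9}$$

*Step 3: The variables $t$.* Let $F^e$ be given by (7) with the slopes from Step 2, and let $F:=\sum_ew_eF^e$. Stationarity in $t_i'$ gives $t_i+t_i'-1=(t_i-1)^+$. Stationarity in $t_i$ then reads

$$0\le t_i\perp F_i+d_i\big(K(t_i-1)^++\delta t_i\big)\ge0.$$

Since $|F_i|\le\Gamma d_i$, we get $t_i\le1+\Gamma/K$. The point $\hat t$ with $\hat t_i:=\min\{t_i,1\}$ satisfies the inequalities of Definition 4.2.

Put $\zeta:=5\Gamma/K$. By (9) and induction on the depth,

$$|v_j-v_j(\hat t)|\le(\Lambda+\dots+\Lambda^{h_j})\zeta\le\Gamma\zeta=5\delta/8.$$

If $|v_j(\hat t)|>\delta$, then $v_j$ has the same sign as $v_j(\hat t)$ and $|v_j|>3\delta/8\ge3\Gamma/K$. So $\theta_j=\operatorname{sign}v_j(\hat t)$. Therefore each $F^e$ is a $\delta$-gradient at $\hat t$, and it is pure in the M-stationary case.

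*Step 4: The Hessian.* Consider the quadratic form of $\nabla^2q_e$. In this step all constant terms are omitted, so that $v=At+Bo$. Put $\phi:=v+x-y$ and $\psi:=y-s$. Then

$$4x_js_j=(o_j-\psi_j)^2-(v_j-\phi_j-\psi_j)^2\ge\tfrac12o_j^2-3v_j^2-4(\phi_j^2+\psi_j^2).$$

We have $v_j^2\le\Lambda^2\big(\|t\|^2+\sum_{k:\,h_k<h_j}o_k^2\big)$, and there are at most $\Lambda$ gates. The choice of $\mu_j$ therefore gives

$$3\sum_j\mu_jv_j^2\le\tfrac\delta4\|t\|^2+\tfrac14\sum_k\mu_ko_k^2.$$

Since $K-4\mu_j\ge1$, the quadratic form is at least

$$\|\phi\|^2+\|\psi\|^2+\|t+t'\|^2+\tfrac{3\delta}4\|t\|^2+\tfrac14\sum_j\mu_jo_j^2.$$

The linear map $(t,t',x,y,s)\mapsto(t,t+t',o,\phi,\psi)$ is invertible, with $x=(o-v+\phi)/2$, $y=(o+v-\phi)/2$ and $s=y-\psi$. The map and its inverse have norm $O(\Lambda^2)$. Hence, on the variables belonging to $E_e$, the eigenvalues of $\nabla^2q_e$ lie in an interval $[m_0,m_1]$ independent of $e$, with $m_0>0$ and $m_1/m_0\le(\Lambda^h/\delta)^{O(1)}$.

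Summing these bounds, as in [22], gives $m_0D\preceq\nabla^2q\preceq m_1D$. Here $D$ is diagonal, and its entry for a variable is the total weight of the networks to which that variable belongs. Rescale each variable by a power of two such that the entries of $D$ move into $(1/4,1]$. Positive rescalings preserve the constraints and all stationarity concepts, and the condition number is now at most $4m_1/m_0$.

*Step 5: Removing the nonnegative variables.* Let $\omega$ be a diagonal entry of the rescaled Hessian. Make each nonnegative variable the first component of a new constrained pair. Its second component $\tilde y$ occurs only in a new term $\frac\omega2(\tilde y+1)^2$. This does not change the condition number.

For (2), the condition $b_i\le0$ forces $\tilde y<0$. For (3), we have $b_i>0$ and hence $\tilde y=0$. In both cases, T-stationarity of the pair implies $0\le x_i\perp a_i\ge0$, which is the condition used above. □

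## 5 Lower Bound for T-Stationarity

The square function has exponentially accurate piecewise linear approximations of small size [23]. We need to know that all their $\delta$-gradients are accurate as well. Let $S_h$ be the network in one variable $u$ given by

$$v_1=u,\qquad v_{j+1}=2o_j-1,\qquad S_h(u)=\sum_{j=1}^h4^{1-j}o_j.$$

**Lemma 5.1** *Every $\delta$-gradient $F$ of $S_h$ at $u\in[-1,1]$ satisfies $|F-2u|\le2^{1-h}+8\delta$.*

**Proof.** All of $v_1,\dots,v_{h+1}$ lie in $[-1,1]$. Put $D_j:=4^{j-1}\theta_jg_j$ and $D_{h+1}:=0$. By (7), we have $F=D_1$ and $D_j=\theta_j(1+D_{j+1}/2)$. Using $1+v_{j+1}=2|v_j|$, we obtain

$$D_j-2v_j=\tfrac12\theta_j(D_{j+1}-2v_{j+1})+2(\theta_j|v_j|-v_j).$$

The last term has absolute value at most $4\delta$, and $|D_{h+1}-2v_{h+1}|\le2$. Backward induction gives the assertion. □

**Theorem 5.2** *Finding a T-stationary point of (2), or a C-stationary point of (3), is CLS-complete.*

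**Proof.** By Proposition 3.2 and Theorem 2.3 (b), it suffices to give a reduction from BOXKKT. Since $t_it_k=2\big(\frac{t_i+t_k}2\big)^2-\frac12t_i^2-\frac12t_k^2$, the given polynomial can be written as

$$f(t)=f_0(t)+\sum_{i\le k}\lambda_{ik}\Big(\frac{t_i+t_k}2\Big)^2$$

with $f_0$ affine. Replace each square by $S_h$. This gives one network in all variables, to which we assign the weight one.

Put $\delta:=2^{-h}$. By Lemma 5.1, its $\delta$-gradients differ from $\nabla f$ by at most $10\delta\sum|\lambda_{ik}|$ in each component. A $\delta$-critical point therefore satisfies the approximate KKT conditions of Lemma 2.4 with

$$\varepsilon=2^{-h}\Big(1+10\sum_{i\le k}|\lambda_{ik}|\Big).$$

A polynomially bounded $h$ makes $\varepsilon\le2^{-p(L)}$. Theorem 4.3 (a) and Lemma 2.4 complete the reduction. □

## 6 Lower Bound for M-Stationarity and KKT Points

We now reduce LOCALOPT to finding a pure $\delta$-critical point. To control the condition number, the depth must be constant, and $\Lambda$ and $1/\delta$ must be polynomially bounded. Each variable then responds only to terms whose weight is within a polynomial factor of its largest weight. On the other hand, an improvement of $\Phi$ by one may change its leading binary digit.

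We resolve this conflict as follows. A binary counter stores a certified lower bound on $\Phi$. A circuit with small weights computes a better string, if it can. A chain of registers with increasing weights passes this string upwards, checking it at every step, until it reaches the digit that has to be set. Circuits with geometrically decreasing weights are standard in this area [18], and locking mechanisms that act across many scales occur in [21].

Let $(\Phi,\nu)$ be an instance of LOCALOPT. For *counter bits* $u=(u_0,\dots,u_{m-1})$ and $0\le k<m$, put

$$T_k(u):=2^k+\sum_{i>k}u_i2^i.$$

Take a Boolean circuit with inputs $\xi$ and $u_{k+1},\dots,u_{m-1}$ that decides whether $\Phi(\xi)\ge T_k(u)$. A *record* $r\in\{0,1\}^{n'}$ lists $\xi$ in its first $n$ positions, followed by values for all gates of this circuit. By padding, $n'$ is independent of $k$. The usual clauses with at most three literals, on distinct variables, express that the gate values are correct and that the output is one. For $r\in[0,1]^{n'}$, define

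$$V_k(r,u):=\sum_{i=1}^{n'}\min\{r_i,1-r_i\}+\sum_{\text{clauses}}\big(1-\text{sum of the literals}\big)^+,$$

where the negation of a variable $s$ is read as $1-s$. This function involves $u_i$ only for $i>k$. For binary $u$, it has two properties.

**(V1)** If $\Phi(\xi)\ge T_k(u)$ and $r$ is the correct record for $(\xi,u)$, then $V_k(r,u)=0$.

**(V2)** If $V_k(r,u)<1/4$, then each $r_i$ has distance less than $1/4$ from $\{0,1\}$, and the string $\xi$ obtained by rounding satisfies $\Phi(\xi)\ge T_k(u)$.

To see (V2), note that a clause violated by the rounded record would have literal sum below $1/4$ and would contribute more than $3/4$.

Next, build a *main circuit* from NAND gates. Its inputs are $u$ and $m$ strings $\xi^0,\dots,\xi^{m-1}$. It selects a string $\hat\xi$ among these with the largest value of $\Phi$. For each $k$, it outputs the correct record $r^{k,0}$ for $(\nu(\hat\xi),u)$. Denote the bits of the $\xi^k$ and the NAND gates by $\chi_1,\dots,\chi_M$, numbered so that every gate has a smaller index than each $\chi_j$ that it reads. The components of $r^{k,0}$ are among these gates.

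Put $J_k:=M+2+k$. The variables of our weighted system are the $u_k$, the $\chi_j$, and *registers* $r^{k,j}\in[0,1]^{n'}$ for $1\le j\le J_k$. Let

$$\tau:=\frac1{5(M+m+2)},\qquad\tau_j:=(j+1)\tau,\qquad\eta:=\frac\tau{4n'},$$

so that $\tau_j\le1/5$ for all $j\le J_k$. For an expression $f$ and a variable $s$ that does not occur in $f$, define the *switch*

$$\operatorname{Sw}(f,s):=\min\{0,\ f+\eta(1-s)\}+\tfrac\eta2s.$$

The networks and their *levels* are as follows.

**(N1)** For each $\chi_j$ there is a switch of level $j$. It is $\operatorname{Sw}(s'+s''-\frac32,\chi_j)$ if $\chi_j$ is the NAND of $s'$ and $s''$. It is $\operatorname{Sw}(\frac12-r_i^{k,J_k},\chi_j)$ if $\chi_j$ is the $i$-th bit of $\xi^k$.

**(N2)** For each $k$ and $0\le j<J_k$ there is a network of level $j$,

$$R_{k,j}:=\min\big\{0,\ V_k(r^{k,j},u)-\tau_j+\eta\|r^{k,j+1}-r^{k,j}\|_1\big\}.$$

**(N3)** For each $k$ there is a switch of level $J_k$,

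$$R_{k,J_k}:=\operatorname{Sw}\big(V_k(r^{k,J_k},u)-\tau_{J_k},\ u_k\big).$$

Express the minima and positive parts through absolute values. All these networks then have type $(\Lambda,2)$ with $\Lambda$ polynomially bounded. We choose $\Lambda$ so large that $\Gamma=2\Lambda^3$ is also a Lipschitz constant of every $V_k$ in the maximum norm. Let $P$ be the number of networks, and put

$$W:=8P\Gamma/\eta,\qquad\delta:=\eta/(8PW).$$

A network of level $j$ receives the weight $W^j$. Note that $1/\delta$ is polynomially bounded and that $\delta\le\Gamma\delta\le\tau/8$.

For the next three lemmas, fix a pure $\delta$-critical point together with its $\delta$-gradients. The outer minimum of each network has the form $\min\{0,v\}=(v-|v|)/2$. Its gate has $g=-1/2$, so its slope is $\pm1$. We call the network *on* if this slope is $-1$, and *off* otherwise. Definition 4.1 gives the following alternative.

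- If the network is on, then $v\le\delta$, and the minimum contributes the chain-rule gradient of $v$.
- If the network is off, then $v\ge-\delta$, and the minimum contributes zero.

**Lemma 6.1** *Suppose that a variable $t_i$ occurs only in networks of level at most $j+1$. Let $\Delta$ be the contribution to $F_i$ of the networks of levels $j$ and $j+1$. If $\Delta\ge\eta W^j/2$, then $t_i=0$. If $\Delta\le-\eta W^j/2$, then $t_i=1$.*

**Proof.** By (8), the other networks contribute at most $P\Gamma W^{j-1}=\eta W^j/8$ in absolute value. Also, $\delta d_i\le\delta PW^{j+1}=\eta W^j/8$. The assertion follows from Definition 4.2. □

**Lemma 6.2** *Each of the variables $\chi_j$ and $u_k$ equals one if its switch is on, and zero otherwise. The main circuit is evaluated correctly. If $u_k=1$, then $\Phi(\xi^k)\ge T_k(u)$.*

**Proof.** Apart from its own switch, $\chi_j$ occurs only in switches of smaller level and in networks $R_{k,0}$. Apart from its own switch, $u_k$ occurs only in networks (N1) and in networks $R_{k',j}$ with $k'<k$. So in each case the variable's own switch has a strictly larger level than all other networks containing it. The derivative of this switch with respect to the variable is $-\eta/2$ if it is on and $\eta/2$ if it is off. Lemma 6.1 gives the first assertion.

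Since $\eta+\delta<1/4$, a switch $\operatorname{Sw}(f,s)$ is on if $f\le-1/4$ and off if $f\ge1/4$. Hence all NAND gates have their correct values.

If $u_k=1$, then $R_{k,J_k}$ is on, so $V_k(r^{k,J_k},u)\le1/5+\delta<1/4$. By (V2) and (N1), the string $\xi^k$ is obtained by rounding this register, and $\Phi(\xi^k)\ge T_k(u)$. □

**Lemma 6.3** *If $V_k(r^{k,0},u)=0$, then $u_k=1$.*

**Proof.** We show by induction that all $R_{k,j}$ are on. In each of them, the term with the factor $\eta$ inside the outer minimum lies in $[0,\tau/4]$. For $j=0$, the argument of the minimum is thus at most $-3\tau/4<-\delta$, so $R_{k,0}$ is on.

Suppose that $R_{k,j}$ is on and $R_{k,j+1}$ is off. A component $r_i^{k,j+1}$ occurs only in these two networks and, if $j+1=J_k$, possibly in a switch of level at most $M<j$. The network $R_{k,j+1}$ contributes nothing to its derivative.

If $r_i^{k,j+1}-r_i^{k,j}>\delta$, then $R_{k,j}$ contributes $\eta W^j$. Lemma 6.1 gives $r_i^{k,j+1}=0$, which is impossible. Similarly, a difference below $-\delta$ would give $r_i^{k,j+1}=1$, which is also impossible. Hence $\|r^{k,j+1}-r^{k,j}\|_\infty\le\delta$. Since $R_{k,j}$ is on, we obtain

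$$V_k(r^{k,j+1},u)\le V_k(r^{k,j},u)+\Gamma\delta\le\tau_j+\delta+\Gamma\delta\le\tau_j+\tau/4.$$

The argument of the minimum in $R_{k,j+1}$ is therefore at most $-\tau/2<-\delta$. This contradicts the assumption that it is off.

Thus $R_{k,J_k}$ is on, and $u_k=1$ by Lemma 6.2. □

These lemmas give the main result.

**Theorem 6.4** *For each of the programs (2) and (3), finding an M-stationary point and finding a KKT point are PLS-complete. For every fixed $\gamma>0$, both problems remain PLS-hard on instances with $\operatorname{cond}(Q)\le l^\gamma$.*

**Proof.** KKT points are M-stationary. So membership follows from Proposition 3.1, and it suffices to prove hardness for M-stationarity.

Apply Theorem 4.3 to the weighted system above. An M-stationary point yields a pure $\delta$-critical point. Let $U:=\sum_ku_k2^k$ be its counter value, and let $\hat\xi$ be the string selected by the main circuit.

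We have $\Phi(\hat\xi)\ge U$. This is clear for $U=0$. Otherwise, let $k$ be the smallest index with $u_k=1$. Then $T_k(u)=U$, and Lemma 6.2 gives $\Phi(\hat\xi)\ge\Phi(\xi^k)\ge U$.

Suppose that $\Phi(\nu(\hat\xi))>\Phi(\hat\xi)$. Then $U+1\le\Phi(\nu(\hat\xi))\le2^m-1$, so there is a smallest index $k$ with $u_k=0$. It satisfies $T_k(u)=U+1$. By Lemma 6.2 and (V1), we have $V_k(r^{k,0},u)=0$. Lemma 6.3 now gives the contradiction $u_k=1$. Hence $\hat\xi$ solves LOCALOPT.

The weights have polynomial length, so the reduction runs in polynomial time. Since $h=2$, Theorem 4.3 (c) bounds $\operatorname{cond}(Q)$ by a number $\kappa$ that is polynomial in the size of the LOCALOPT instance. Finally, add uncoupled pairs with objective $\frac\omega2(x_i^2+y_i^2)$, where $\omega$ is a diagonal entry of $Q$, until $l\ge\kappa^{1/\gamma}$. This leaves the condition number unchanged. □

The theorem also covers every concept between M-stationarity and the KKT conditions. It has the following consequences for algorithms.

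**Corollary 6.5** *The following statements hold for both (2) and (3).*

*(a) Unless PLS = CLS, no polynomial-time algorithm with an oracle for a problem in CLS computes M-stationary points. This includes oracles for* BOXKKT *and for T-stationary points.*

*(b) Unless every problem in PLS is solvable in polynomial time, no algorithm computes $\varepsilon$-M-stationary points in time polynomial in the input length, $\operatorname{cond}(Q)$ and $\log(1/\varepsilon)$.*

**Proof.** In (a), Theorems 6.4 and 2.3 (c) would give PLS $\subseteq$ PPAD, and hence PLS = CLS. In (b), take $\varepsilon=2^{-p(L)}$ and apply Lemma 2.4 to the instances of Theorem 6.4. □

## 7 Final Remarks

MPVC-LICQ guarantees that local minimizers are KKT points, but finding such a point is as hard as general combinatorial local search. This is already so for (2) with a polynomially conditioned Hessian. In our construction, the difference from T-stationarity is that M-stationarity forces a choice of one side at every concave kink.

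The lower bounds carry over to every class of MPVCs or MPECs that contains (2) or (3). The upper bounds were proved only for these two programs. The hardness results concern exact solutions or high accuracy, and the construction uses weights of very different magnitudes. They are therefore compatible with complexity bounds that are polynomial in $1/\varepsilon$.

Two questions on conditioning remain open. We do not know whether Theorem 6.4 holds with a condition number bounded by an absolute constant. Also, the instances in Theorem 5.2 may be exponentially ill-conditioned, and we do not know whether T-stationarity remains CLS-hard for polynomially conditioned Hessians.
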